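# On the Number of Sets in a Minimal Exhauster

Claude

*Autonomous unpublished manuscript*

Every nonempty finite set $S$ of integers greater than one is shown to be the set of cardinalities of the minimal upper exhausters of some piecewise linear function. Three variables suffice if $\max S\le 2\min S-2$, while for $S=\{2,m\}$, $m\ge5$, the least possible number of variables is exactly $m-2$. For functions of two variables the two smallest finite cardinalities differ by at most two, and this bound is sharp.

## 1. Introduction

Exhausters, which are due to Demyanov [2], extend the duality between sublinear functions and compact convex sets to nonconvex positively homogeneous (p.h.) functions. Write $\sigma_C(g)=\sup_{v\in C}(v,g)$. A family $E$ of nonempty compact convex sets is an *upper exhauster* of a p.h. function $h:\mathbb R^n\to\mathbb R$ if

$$h(g)=\inf_{C\in E}\sigma_C(g)\quad\forall g\in\mathbb R^n .$$

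Optimality conditions stated in terms of an exhauster have to be checked set by set, so one wants as few sets as possible.

Roshchina [6] introduced a notion of minimality under which no set can be discarded and no set can be shrunk. She obtained necessary conditions for it and sufficient conditions for the minimality of a single set, and asked whether a minimal exhauster is unique. Grzybowski, Pallaschke and Urbański [4] gave a minimality criterion for finite exhausters and exhibited two different minimal exhausters of one function. Further minimality tests and reduction techniques can be found in [1] and [8].

We study how much minimality says about the number of sets. Call the set of cardinalities of all minimal upper exhausters of $h$ the *spectrum* of $h$. We know of no earlier results on which sets are spectra. We prove the following.

* Every nonempty finite set $S\subset\{2,3,\dots\}$ is the spectrum of a piecewise linear function (Theorem 3.2). If $\max S\le2\min S-2$, the function can be taken on $\mathbb R^3$ (Theorem 3.4).
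* Let $k<k'$ be the two smallest elements of the spectrum of an arbitrary p.h. function on $\mathbb R^n$, both finite. Then $k'\le k+n$ if $k=2$ (Theorem 4.2) or if $n=2$ (Theorem 4.5). The first bound is attained for each $n\ge3$ and the second for each $k\ge3$.

For instance, there is a function whose minimal exhausters have 2, 17 or 1000 sets, and no other number. Thus no sharpening of the conditions of [6], not even an exact criterion of minimality, can guarantee that the number of sets is close to the least possible one. The bounds on $k'$ resemble Tarski's interpolation theorem for irredundant bases [7], which we do not use.

A family $E$ is an upper exhauster of $h$ exactly when $\{-C\mid C\in E\}$ is a lower exhauster of $-h$. All results therefore hold for lower exhausters too, and from now on "exhauster" means "upper exhauster".

Section 2 translates the problem into one about covers by convex sets. Section 3 contains the constructions and Section 4 the restrictions. Open questions are collected in Section 5.

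## 2. Minimal exhausters and convex components

**Definition 2.1 ([6, Definition 2.3]).** An exhauster $E$ of $h$ is *minimal* if it is the only exhauster of $h$ each of whose sets is contained in a set of $E$.

We denote by $\operatorname{Sp}(h)$ the set of cardinalities of all minimal exhausters of $h$, finite or infinite.

A compact convex set will be identified with its support function. A *majorant* of $h$ is a finite sublinear function $f\ge h$. It *touches* at $g$ if $f(g)=h(g)$, and it touches on a set if it does so at each point of that set. A majorant is *minimal* if no other majorant lies below it. By Zorn's lemma and compactness, there is a minimal majorant below every majorant.

**Lemma 2.2.** *An exhauster $E$ is minimal if and only if it consists of minimal majorants and no proper subfamily of $E$ is an exhauster.*

*Proof.* If either condition fails, shrinking a set or passing to a subfamily gives another exhauster as in Definition 2.1. Conversely, let both hold, and let each set of an exhauster $\tilde E$ lie in a set of $E$. The first condition gives $\tilde E\subset E$, and the second gives $\tilde E=E$. □

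In particular, if $1\in\operatorname{Sp}(h)$, then $h$ is sublinear and $\operatorname{Sp}(h)=\{1\}$. Also, a function having an exhauster with $k<\infty$ sets has a minimal one with at most $k$ sets.

Most of our examples are gauges $h_P(g)=\inf\{\lambda>0\mid g\in\lambda P\}$. A *component* of $P$ is a maximal convex subset of $P$; every convex subset lies in one. We shall often use the following remark: if $Q\subset P$ is nonempty and convex, then

$$[p,q]\subset P\quad\forall q\in Q\qquad\Longrightarrow\qquad \operatorname{co}(Q\cup\{p\})\subset P. \tag{1}$$

Part (a) below is the version for gauges of Gorokhovik's correspondence between minimal convex majorants and components of the epigraph [3, Theorem 3.2].

**Lemma 2.3.** *Let $P\subset\mathbb R^n$ be a union of finitely many closed convex sets, all containing a convex neighbourhood $K$ of the origin.*

*(a) Every component of $P$ is closed and contains $K$. The minimal majorants of $h_P$ are the gauges of the components. Finitely many majorants $f$ form an exhauster if and only if the sets $\{f\le1\}$ cover $P$.*

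*(b) Let $E$ be an exhauster of $h_P$ consisting of minimal majorants, and let $\bar E$ be its closure under uniform convergence on the unit sphere. Then $\bar E$ is compact, $K\subset\{f\le1\}$ for all $f\in\bar E$, and at each point some member of $\bar E$ touches. If $E$ is minimal and $\bar E$ contains a finite exhauster, then $E$ is finite.*

*Proof.* (a) Components are closed because $P$ is, and they contain $K$ by (1). We have $h_P\ge0$ and $P=\{h_P\le1\}$. Hence $f\mapsto\{f\le1\}$ is an order-reversing bijection from the majorants onto the closed convex neighbourhoods of the origin contained in $P$. The last assertion holds because a nonnegative p.h. function is determined by the set where it is at most $1$.

(b) The members of $E$ are sublinear and lie between $0$ and $h_K$. So they are uniformly Lipschitz, $\bar E$ is compact, and the infimum over $\bar E$ is attained. Let $E_0\subset\bar E$ be a finite exhauster. If $f\in E\setminus E_0$, then $E_0$ lies in the closure of $E\setminus\{f\}$, which is therefore an exhauster. Thus a minimal $E$ is contained in $E_0$. □

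Call a cover *irredundant* if none of its members can be omitted. The finite minimal exhausters of $h_P$ correspond to the finite irredundant covers of $P$ by components. If the given convex sets are polyhedra, $h_P$ is piecewise linear.

**Example 2.4.** Let $P=([-3,3]\times[0,1])\cup([-1,1]\times[0,2])$, with the origin moved to $(0,\frac12)$. For $-1\le a<b\le1$ consider the trapezoid with vertices $(a,2)$, $(b,2)$, $(2-b,0)$, $(-2-a,0)$. It is a component, since the corners $(\pm1,1)$ of $P$ are the midpoints of its lateral sides. A partition of $[-1,1]$ into $r$ intervals gives $r$ trapezoids, which together with the horizontal bar cover $P$ irredundantly. Hence $\operatorname{Sp}(h_P)$ contains every integer greater than one. □

This example might suggest that intermediate cardinalities always occur. We now show that they can be omitted at will.

## 3. Minimal exhausters with prescribed numbers of sets

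**Lemma 3.1.** *Let $m\ge2$, $N\ge1$ and $V=\{1,\dots,m\}$. Let $\mathcal F$ be a family of nonempty subsets of $V$ that contains $V$ and all singletons and is closed under nonempty intersections. Then there is a piecewise linear p.h. function $h$ on $\mathbb R^m$ with*

$$\operatorname{Sp}(h)=\{N+|\mathcal C|\ :\ \mathcal C\subset\mathcal F\text{ is an irredundant cover of }V\}.$$

*Proof.* We work in the $m$-dimensional affine space of pairs $(x,t)\in\mathbb R^m\times\mathbb R$ with $\sum_v x_v=1$. Put $\delta=1/(2m^3)$ and

$$\ell_T(x,t)=\sum_{v\in T}x_v-|T|^2t\quad(T\in\mathcal F),$$

$$Q_0=\{t\ge0,\ \ell_T\ge0\ \ \forall T\in\mathcal F\},\qquad Z=\{t\ge0,\ 0\le x_v\le1-\delta\ \ \forall v\},\qquad K=Q_0\cap Z .$$

Choose distinct points $b_1,\dots,b_N\in Z$ with $t=2$. All $\ell_T$ are negative at these points. Let

$$P=Q_0\cup\bigcup_{i=1}^N\operatorname{co}(K\cup\{b_i\}).$$

The point with all $x_v=1/m$ and $t=1/(2m^2)$ is interior to $K$. Take it as the origin and put $h=h_P$.

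Let $o_v=(e_v,0)\in Q_0$, where $e_v$ is the $v$-th coordinate vector. Consider the cone with apex $o_v$

$$A_v=\{t\ge0,\ \ell_T\ge0\text{ for all }T\in\mathcal F\text{ with }v\notin T\}\supset Q_0 .$$

On $A_v$ we have $0\le t\le x_w$ for $w\ne v$, so $x_v<1$ except at $o_v$. If moreover $x_v\ge1-\delta$, then $t\le\delta$, and $\ell_T\ge1-\delta-m^2\delta>0$ whenever $v\in T$. Hence

$$A_v\cap\{x_v=1-\delta\}\subset K. \tag{2}$$

A point of $Q_0\setminus K$ has $x_v>1-\delta$ for some $v$, so by (2) it lies in $\operatorname{co}(K\cup\{o_v\})$. Thus $P$ is the union of the sets $\operatorname{co}(K\cup\{w\})$ over

$$w\in W=\{o_1,\dots,o_m,b_1,\dots,b_N\}.$$

Consequently, convex subsets of $P$ containing $K$ cover $P$ as soon as they cover $W$. By Lemma 2.3, all minimal exhausters are finite, and they correspond to the irredundant covers of $W$ by components.

We claim that for a component $Q$,

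$$o_v\in Q\iff Q\subset A_v. \tag{3}$$

Since $o_v\notin Z$, the set $P$ coincides with $Q_0$ near $o_v$. This gives the direct implication. For the converse, by (1) it suffices to show that $[o_v,p]\subset P$ for every $p\in P\cap A_v$. This is clear for $p\in Q_0$. Otherwise $p\in\operatorname{co}(K\cup\{b_i\})\subset Z$ for some $i$. The segment then meets $K$ by (2), and so it lies in $P$.

By (3), the set $\tau(Q)=\{v\mid o_v\in Q\}$ is the intersection of those $T\in\mathcal F$ for which $\ell_T$ takes a negative value on $Q$ (it is $V$ if there are none). So $\tau(Q)\in\mathcal F\cup\{\emptyset\}$. If $b_i\in Q$, then $\tau(Q)=\emptyset$. In that case $Q$ contains no other $b_j$ either, since $P\cap\{t=2\}$ is finite.

It remains to show that every $T\in\mathcal F$ is of the form $\tau(Q)$. Consider the point with

$$x_v=\varepsilon\ \ (v\in T),\qquad x_v=2m^2\varepsilon\ \ (v\notin T),\qquad t=\varepsilon/|T|,$$

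where $\varepsilon$ is determined by $\sum x_v=1$, so that $\varepsilon\ge\delta$. There $\ell_T=0$. For $T'\subsetneq T$ we have $\ell_{T'}=|T'|\varepsilon(1-|T'|/|T|)>0$, and for $T'\not\subset T$ we have $\ell_{T'}\ge m^2\varepsilon>0$. The point lies in $K$.

Moving it slightly towards $b_1$ gives $p\in P$ at which $\ell_T<0$ and all other $\ell_{T'}$ are positive. Thus $p\in A_v$ exactly for $v\in T$. Adding the points $o_v$, $v\in T$, one at a time by (1), we get $\operatorname{co}(\{p\}\cup\{o_v\mid v\in T\})\subset P$. By (3), any component $Q$ containing this set has $\tau(Q)=T$. □

**Theorem 3.2.** *For every nonempty finite set $S\subset\{2,3,\dots\}$ there is a piecewise linear p.h. function $h$ on $\mathbb R^n$, where $n=\max\{2,\ \max S-\min S+1\}$, such that $\operatorname{Sp}(h)=S$.*

*Proof.* If $S=\{k\}$, take $h(g)=\min_i(v_i,g)$ with distinct unit vectors $v_1,\dots,v_k$. By the separation theorem, the minimal majorants are the singletons in $\operatorname{co}\{v_1,\dots,v_k\}$. A family of these is an exhauster exactly when its closure contains every $v_i$. Hence $\{\{v_1\},\dots,\{v_k\}\}$ is the only minimal exhauster.

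If $|S|\ge2$, put $N=\min S-1$, $S'=S-N$ and $m=\max S'$. Let $\mathcal F$ consist of the singletons of $V$ and the tails $\{k,\dots,m\}$, $k\in S'$. The members containing $m$ are precisely the tails, and these are nested. An irredundant cover therefore consists of one tail $\{k,\dots,m\}$ and $k-1$ singletons. Now apply Lemma 3.1. □

For $S=\{2,m\}$ with $m\ge5$ one variable can be saved. By Corollary 4.3 below, no further saving is possible.

**Example 3.3.** Let $n\ge3$. In the hyperplane $\sum x_v=1$ of $\mathbb R^{n+1}$ take the simplex $\Delta=\{x\ge0\}$, with the origin at its barycentre. Put $K=\{x\in\Delta\mid x_v\le\frac12\ \forall v\}$, so that $\Delta=\bigcup_v\operatorname{co}(K\cup\{e_v\})$. Choose a vector $d$ with nonzero coordinates summing to zero, at least two of them positive and at least two negative. Let

$$Z=K+\mathbb Rd,\qquad P=\Delta\cup Z .$$

We show that $\operatorname{Sp}(h_P)=\{2,n+2\}$.

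For a minimal exhauster $E$, members of $\bar E$ that touch at $e_1,\dots,e_{n+1},d,-d$ form a finite exhauster. So $E$ is finite. A component whose gauge touches at $d$ has $d$ as a recession direction. Since $\Delta$ is bounded, such a component lies in $Z$ and hence equals $Z$. The finite covers by components are therefore the finite families that include $Z$ and cover all the vertices $e_v$.

For $\lambda\ne0$ the point $e_v+\lambda d$ has a negative coordinate, so $e_v\notin Z$. Thus a convex subset of $P$ containing $e_v$ lies in $\{x_w\ge0\ \forall w\ne v\}$. It follows that $\Delta$ is a component, and that no other component contains two vertices.

Finally, let $q$ be the barycentre of the facet opposite to $e_v$. Take $p=q\pm\varepsilon d\in Z$, with the sign chosen so that $p_v<0$. For small $\varepsilon>0$ the segment $[p,e_v]$ crosses that facet in $K$, because $1/n<1/2$. So it lies in $P$, and $e_v$ belongs to a component other than $\Delta$. The irredundant covers are thus $\{Z,\Delta\}$ and those formed by $Z$ and one such component for each vertex. □

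If the least element of $S$ is large enough, three variables suffice however complicated $S$ is.

**Theorem 3.4.** *Let $S\subset\{2,3,\dots\}$ be nonempty and finite, with $\max S\le2\min S-2$. Then $S=\operatorname{Sp}(h)$ for a piecewise linear p.h. function $h$ on $\mathbb R^3$.*

*Proof.* The case $|S|=1$ is treated as in Theorem 3.2, so let $|S|\ge2$. Put $N=\min S-1$ and $S'=S-N$. Then $1\in S'\subset\{1,\dots,N\}$. Define

$$\alpha_l=\frac{|S'\cap[2,l]|}{|S'|-1}\in[0,1],\qquad l=1,\dots,N-1 .$$

For $\beta\le1$, the points $l$ with $\alpha_l<\beta$ cut $[0,N]$ into closed intervals, which we call *$\beta$-intervals*. These points are $1,\dots,k-1$ for some $k\in S'$, and every $k\in S'$ arises from some $\beta\in[0,1]$. Let $\mathcal T$ be the family of all $\beta$-intervals, $\beta\le1$. An irredundant cover of $[0,N]$ by members of $\mathcal T$ consists of one interval $[k-1,N]$, $k\in S'$, and $k-1$ unit intervals. So the sizes of these covers form the set $S'$.

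On $\Pi=[0,N]\times[-1,1]$ consider the functions

$$\lambda_l^{\,b}(s,u)=\alpha_lu+b(s-l),\qquad \varphi_{\gamma,c}=\max\{\gamma u,\ \lambda_1^{c_1},\dots,\lambda_{N-1}^{c_{N-1}}\},$$

where $\gamma\in[1,3]$ and $c\in[-2,2]^{N-1}$. The lower envelope of the $\varphi_{\gamma,c}$ is

$$\varphi=\max\{\min\{u,3u\},\ r_1,\dots,r_{N-1}\},\qquad r_l=\alpha_lu-2|s-l| .$$

Note that $\varphi=u$ for $u\ge0$. Since $|(\alpha_j-\alpha_l)u|\le1$, we have on $\Pi$

$$\lambda_j^{\,b}\ge r_l\quad\text{if } l\ge j,\ b\in[1,2],\quad\text{or if } l\le j,\ b\in[-2,-1]. \tag{4}$$

Below, terms $\lambda_l^{\,b}$ and conditions on $c_l$ are to be omitted when $l\in\{0,N\}$.

Let $H=2N+2$, and define subsets of $\Pi\times\mathbb R$ by

$$P=\{\varphi(s,u)\le t\le H\},\qquad Q_{\gamma,c}=\{\varphi_{\gamma,c}(s,u)\le t\le H\}.$$

The set $P$ is the union of the polytopes $Q_{\gamma,c}$ with $\gamma\in\{1,3\}$ and $c_l=\pm2$. Every $Q_{\gamma,c}$ contains the box $\Pi\times[H-1,H]$. Put the origin at the centre of this box and let $h=h_P$.

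A convex set on which $t\ge\min\{\xi_1,\xi_2\}$, with $\xi_1,\xi_2$ affine, satisfies $t\ge\theta\xi_1+(1-\theta)\xi_2$ for some $\theta\in[0,1]$. To see this, separate its image under $(t-\xi_1,t-\xi_2)$ from the open negative quadrant. Applying this to $\min\{u,3u\}$ and to each $r_l$, we find that every component of $P$ is of the form $Q_{\gamma,c}$.

Call $\varphi_{\gamma,c}$ *tight* if $Q_{\gamma,c}$ is a component. No other convex function lies between $\varphi$ and a tight function. Every convex function between $\varphi$ and $H$ has a tight function below it.

*Step 1: $N$ components that cannot be avoided.* For $v=1,\dots,N$ put

$$q_v=\max\{3u,\ \lambda_{v-1}^{-2},\ \lambda_v^{2}\}.$$

By (4), $q_v\ge\varphi$. Equality holds on $[v-1,v]\times[-1,0]$. All affine terms of $q_v$ agree at the point $o_v\in(v-1,v)\times(-1,0)$ given by

$$u=-\frac{2}{6-\alpha_{v-1}-\alpha_v},\qquad s=v+\frac{(3-\alpha_v)u}{2},$$

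where $\alpha_0=\alpha_N=0$ in this formula.

We claim that a limit of tight functions which equals $\varphi$ at $o_v$ must be $q_v$. We may assume that the parameters converge. The equality at $o_v$ forces $\gamma\to3$, $c_{v-1}\to-2$ and $c_v\to2$. By (4) and tightness, the functions eventually equal $\max\{\gamma u,\lambda_{v-1}^{c_{v-1}},\lambda_v^{c_v}\}$, which tends to $q_v$. In particular, a tight function below $q_v$ equals $q_v$, so $q_v$ is tight.

*Step 2: the components with $\gamma=1$.* For $\psi=\varphi_{1,c}$ put

$$I(\psi)=\{s\in[0,N]\mid\psi(s,0)=0\}=\{s\in[0,N]\mid c_l(s-l)\le0\ \ \forall l\}.$$

Then $\psi=u=\varphi$ on $I(\psi)\times[0,1]$. In particular, no $q_v$ is of this form. We claim that the sets $I(\psi)$ of the tight functions $\psi=\varphi_{1,c}$ are exactly the members of $\mathcal T$.

Let $\psi$ be tight, and let $\beta\le1$ be the least number with $\psi\ge\beta u$ on $\Pi$. If $\alpha_l\ge\beta$, then $\psi\ge\alpha_lu$. By tightness we can then put $c_l=0$ without changing $\psi$. If $\alpha_l<\beta$, then $c_l\ne0$.

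Suppose that $l<l'$ are two indices of the latter kind with $c_l>0>c_{l'}$. The convex combination of $\lambda_l^{c_l}$ and $\lambda_{l'}^{c_{l'}}$ that eliminates $s$ equals $\beta'u$ plus a positive constant, with $\beta'<\beta$. This contradicts the choice of $\beta$. So the negative $c_l$ precede the positive ones, and $I(\psi)$ is a $\beta$-interval.

Conversely, let $[i,j]$ be a $\beta$-interval with $\beta\in[0,1]$, and put

$$\psi_0=\max\{u,\ \beta u,\ \lambda_i^{-2},\ \lambda_j^{2}\}.$$

For $i<l<j$ we have $r_l\le\alpha_lu\le\max\{u,\beta u\}$. Together with (4) this gives $\psi_0\ge\varphi$. Take a tight $\psi=\varphi_{\gamma,c}\le\psi_0$. Since $\psi_0=u$ on $[i,j]\times[0,1]$, we get $\gamma=1$ and $I(\psi)\supset[i,j]$. For $l\in\{i,j\}\setminus\{0,N\}$,

$$\psi(i+\tfrac12,-1)\le\psi_0(i+\tfrac12,-1)=-\beta<-\alpha_l ,$$

so $c_l\ne0$. Hence $I(\psi)=[i,j]$.

*Step 3: counting.* Let $E$ be an exhauster consisting of minimal majorants. The gauge of $Q_{\gamma,c}$ depends continuously on $(\gamma,c)$. So the members of $\bar E$ correspond to functions $\varphi_{\gamma,c}$ that are limits of tight ones, and their sets cover $P$. By Step 1, all $q_v$ are among these functions.

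For $0<u\le1$, a set $Q_{\gamma,c}$ containing $(v-\frac12,u,u)$ has $\gamma=1$. Letting $u\downarrow0$ and using compactness, we find among our functions some $\psi=\varphi_{1,c}$ with $v-\frac12\in I(\psi)$. Then $[v-1,v]\subset I(\psi)$. The finitely many sets found in this way cover $P$. By Lemma 2.3(b), every minimal exhauster is finite.

The same argument shows that a finite family of components covers $P$ if and only if it includes those given by $q_1,\dots,q_N$ and the intervals $I(\psi)$ of its members with $\gamma=1$ cover $[0,N]$. By Step 2, $\operatorname{Sp}(h)=N+S'=S$. □

## 4. Restrictions on the numbers of sets in minimal exhausters

In this section $h$ need not be piecewise linear or nonnegative. We write $\operatorname{ext}B$ for the set of extreme points of a compact convex set $B$. Recall that $B=\operatorname{co}\operatorname{ext}B$ and that the exposed points are dense in $\operatorname{ext}B$ [5, Corollary 18.5.1 and Theorem 18.6].

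The following lemma pushes one set of an exhauster slightly towards another, near a single point.

**Lemma 4.1.** *Let $f=\sigma_D$ and $p=\sigma_C$ be majorants of $h$, and let $B=\operatorname{co}(D\cup C)$. Suppose that $(\cdot,a)$ attains its maximum over $B$ only at $y$, and that $y\notin C$. Let $O$ be a neighbourhood of $y$ in $\operatorname{ext}B$ disjoint from $C$, and let $0<\varepsilon<1$. Then there is a minimal majorant $\tilde f$ with*

$$\tilde f(a)<f(a),\qquad \tilde f\le\max\{f,\ (1-\varepsilon)\sigma_O+\varepsilon p\}. \tag{5}$$

*Proof.* Since $\operatorname{ext}B\subset D\cup C$, we have $O\subset D$ and $(y,a)=f(a)$. Let $D^+$ be the compact convex set whose support function is the maximum in (5). Choose $\kappa>0$ with $(x,a)\le f(a)-\kappa$ on $C\cup(\operatorname{ext}B\setminus O)$.

Let $v\in B$ satisfy $(v,a)\ge f(a)-\varepsilon\kappa$. Expanding $v$ in extreme points, we write it as a convex combination

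$$v=\mu_1o+\mu_2d+\mu_3c,\qquad o\in\operatorname{co}O,\quad d\in D,\quad c\in C,\quad \mu_2+\mu_3\le\varepsilon .$$

Then $\mu_3/(\mu_1+\mu_3)\le\varepsilon$. As $D^+$ contains $o$, $d$ and $(1-\varepsilon)o+\varepsilon c$, it contains $v$.

Consequently the set $D'=\{v\in D^+\mid(v,a)\le f(a)-\varepsilon\kappa\}$ meets every segment $[d,c]$ with $d\in D$, $c\in C$. Indeed, either $d\in D'$, or the segment has a point $v$ with $(v,a)=f(a)-\varepsilon\kappa$. Hence $\sigma_{D'}\ge\min\{f,p\}\ge h$. Take a minimal majorant $\tilde f\le\sigma_{D'}$. □

Sets meeting all segments between two given sets, as above and in the next proof, are the separating sets discussed in [4].

**Theorem 4.2.** *Suppose that a p.h. function $h$ on $\mathbb R^n$ has a minimal exhauster with two sets and some other finite minimal exhauster. Then $\operatorname{Sp}(h)$ contains one of the numbers $3,\dots,n+2$.*

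*Proof.* Let the two exhausters be $\{f,p\}$ and $\{p_1,\dots,p_m\}$, where $f=\sigma_D$, $p=\sigma_C$ and $p_j=\sigma_{C_j}$. The second cannot contain both $f$ and $p$; say it does not contain $f$. Put $B=\operatorname{co}(D\cup C)$ and $\Omega=\{f<p\}\ne\emptyset$.

As $p_j$ is minimal and differs from $f$, there is $b_j$ with $p_j(b_j)<f(b_j)$. Then $p(b_j)=h(b_j)\le p_j(b_j)$. So

$$X_j=\{y\in\operatorname{ext}B\mid(y,b_j)>p_j(b_j)\}$$

is a nonempty relatively open subset of $\operatorname{ext}B$, contained in $D\setminus(C\cup C_j)$.

Choose $y_j\in X_j$ so that the affine hull of $y_1,\dots,y_m$ has the greatest possible dimension. Small perturbations do not lower this dimension, so we may assume that each $y_j$ is exposed in $B$ by a vector $a_j$. Let $(y_j)_{j\in J}$ be an affine basis of the hull. Then $|J|\le n+1$.

For $j\in J$ take small neighbourhoods $O_j\subset X_j$ of $y_j$. Consider any choice of $o_j\in O_j$, $j\in J$, and put $o_i=y_i$ for $i\notin J$. The points $o_j$, $j\in J$, are affinely independent. By the maximality of the dimension, every $o_i$ is an affine combination of them. If the $O_j$ are small enough, there are constants $\Lambda,\eta>0$, independent of the choice, such that for every $i$:

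* the absolute values of the coefficients of this combination sum to at most $\Lambda$;
* $\operatorname{dist}(o_i,C_i)\ge\eta$.

For $j\in J$ and $\varepsilon\le\frac12$, let $\tilde f_j$ be given by Lemma 4.1 for $a_j$ and $O_j$. We claim that, for small $\varepsilon$, some $\tilde f_j$ touches at each point of $\Omega$.

Suppose that none touches at $g\in\Omega$, and put $\rho=p(g)-f(g)>0$. By (5) there are $o_j\in O_j$ with $0\le f(g)-(o_j,g)\le2\varepsilon\rho$ for $j\in J$. Therefore

$$0\le f(g)-(o_i,g)\le2\Lambda\varepsilon\rho,\qquad i=1,\dots,m. \tag{6}$$

Take $i$ with $p_i(g)=h(g)=f(g)$, and $c\in C$ with $(c,g)=p(g)$. The set $C_i$ meets $[o_i,c]$, since otherwise a separating vector $b$ would give $p_i(b)<\min\{(o_i,b),(c,b)\}\le h(b)$. So $(1-\lambda)o_i+\lambda c\in C_i$ for some $\lambda\in[\eta/\operatorname{diam}B,\,1]$, and

$$f(g)\ge(1-\lambda)(o_i,g)+\lambda p(g).$$

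By (6) this gives $\lambda\le2\Lambda\varepsilon$, which is impossible once $\varepsilon<\eta/(2\Lambda\operatorname{diam}B)$. The claim follows.

Thus $p$ and the $\tilde f_j$ form an exhauster with at most $n+2$ members, all of them minimal majorants. Take a subfamily that is a minimal exhauster. We show that it has at least three members.

Outside $\Omega$ we have $p\le f$, so $\tilde f_j\le f$ there by (5). If $\tilde f_j$ touched on all of $\Omega$, we would have $\tilde f_j\le f$ everywhere, strictly at $a_j$. This contradicts the minimality of $f$. Hence at least two of the $\tilde f_j$ are needed.

As $\varepsilon\to0$, the $\tilde f_j$ are uniformly Lipschitz, and by (5) each of their cluster points is a majorant below $f$. So $\tilde f_j\to f$. For small $\varepsilon$, none of them touches at a fixed point where $p<f$. Hence $p$ is needed too. □

Theorem 4.2 and Example 3.3 give the following.

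**Corollary 4.3.** *For $m\ge5$, the least $n$ such that $\{2,m\}$ is the spectrum of a p.h. function on $\mathbb R^n$ is $m-2$.*

In the plane a similar bound holds whatever the least cardinality is. Call two points of the epigraph $\operatorname{epi}h$ *compatible* if the segment between them lies in $\operatorname{epi}h$. We need a homogeneous form of the familiar fact that a simple polygon contains the convex hull of any set of mutually visible points.

**Lemma 4.4.** *Let $h$ be p.h. and $L$-Lipschitz on $\mathbb R^2$. Let $\Gamma\subset\operatorname{epi}h$ consist of pairwise compatible points and contain the graph of $h$ over a nonempty open set. Then $\Gamma\subset\operatorname{epi}f$ for some $L$-Lipschitz majorant $f$.*

*Proof.* By Rademacher's theorem, $h$ has a gradient $v$ at some point $g_0$ of the open set. For $(g,t)\in\Gamma$ and $\mu>0$, compatibility gives $h(g_0+\mu g)\le h(g_0)+\mu t$. Hence $(v,g)\le t$.

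Let $(g,t)$ be a nonnegative combination of finitely many $(g_i,t_i)\in\Gamma$. The linear program

$$\min\Big\{\sum\mu_it_i\ \Big|\ \mu_i\ge0,\ \sum\mu_ig_i=g\Big\}$$

is bounded below by $(v,g)$ and has two equality constraints. So it has an optimal solution with at most two nonzero entries, and compatibility gives $h(g)\le t$. Thus the convex cone $G$ generated by $\Gamma$ lies in $\operatorname{epi}h$. The function $f(g)=\inf\{t+L\|g-g'\|\mid(g',t)\in G\}$ has the required properties. □

**Theorem 4.5.** *Let $h$ be a p.h. function on $\mathbb R^2$, and let $k$ be the least element of $\operatorname{Sp}(h)$. If $\operatorname{Sp}(h)$ contains an integer greater than $k$, then it contains $k+1$ or $k+2$.*

*Proof.* Having a finite exhauster, $h$ is $L$-Lipschitz for some $L$. No exhauster of $h$ has fewer than $k$ members.

Fix a minimal exhauster $E'=\{p_1,\dots,p_m\}$ with $m>k$. Among the minimal exhausters $\{f_1,\dots,f_k\}$ choose one with the most members in $E'$. It is not contained in $E'$; say $f_1\notin E'$. Put

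$$\Omega=\{g\mid f_i(g)>h(g),\ i=2,\dots,k\}.$$

This is a nonempty open cone on which $f_1$ touches. No $p_j$ touches on all of $\Omega$, since it could otherwise replace $f_1$, against our choice. We shall replace $f_1$ by two or three majorants without making any other $f_i$ redundant.

*Step 1: the new majorants.* Let

$$z(a)=\inf\{f(a)\mid f\text{ is a majorant touching on }\Omega\}.$$

By Lemma 4.4 applied to $\operatorname{epi}f$, the infimum can be restricted to $L$-Lipschitz $f$. So $z$ is continuous. Let $\Gamma$ be the graph of $h$ over $\Omega$. Since $\operatorname{epi}h$ is closed, every point of $\operatorname{epi}z$ is compatible with every point of $\Gamma$.

If $p_j\ge z$, Lemma 4.4 applied to $\Gamma\cup\operatorname{epi}p_j$ gives a majorant below $p_j$ touching on $\Omega$. By minimality it equals $p_j$, which has been excluded. Hence $h\le p_j<z$ on some open disc $U$, and we may assume $\inf_Uz>\sup_Uh$. Then the points of the graph of $z$ over $U$ are pairwise compatible. Lemma 4.4 applied to the union of this graph and $\Gamma$ gives a majorant $\varphi_j$ that touches on $\Omega$ and equals $z$ on $U$.

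Choose $a_j\in U$ at which $\varphi_j$ has a gradient $y_j$. Then

$$(y_j,\cdot)\le\varphi_j,\qquad p_j(a_j)<(y_j,a_j)=z(a_j). \tag{7}$$

Apply Lemma 4.1 to $\varphi_j$, $p_j$ and $a_j$, with a neighbourhood $O$ of $y_j$ of diameter at most $\varepsilon$. We get a minimal majorant $\tilde f_j$ and a sublinear function $\omega_j=(1-\varepsilon)\sigma_O+\varepsilon p_j$ with

$$\tilde f_j(a_j)<z(a_j),\qquad\tilde f_j\le\max\{\varphi_j,\omega_j\},\qquad\omega_j\le\max\{\varphi_j,p_j\}. \tag{8}$$

Moreover, $\omega_j\to(y_j,\cdot)$ uniformly on the unit circle as $\varepsilon\to0$. By the first inequality in (8), no $\tilde f_j$ touches on all of $\Omega$.

*Step 2: three of them suffice.* Let $W$ be the set of unit vectors $e\in\operatorname{cl}\Omega$ with $(y_j,e)=h(e)$ for all $j$. Fix $e\in W$. As $\Omega$ is an open cone, there is $j=j(e)$ such that $p_j$ touches along a sequence of unit vectors $g_\nu\in\Omega\setminus\{e\}$ tending to $e$. Then $p_j(e)=\varphi_j(e)=(y_j,e)=h(e)$.

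Write $a=a_j$. On the line $\mathbb Re$ we have $p_j\ge(y_j,\cdot)$, so by (7) the vector $a$ is not on this line. For $t>0$,

$$h(e+ta)\le p_j(e)+tp_j(a)<(y_j,e+ta)\le\varphi_j(e+ta),$$

so $e+ta\notin\Omega$. Thus all points of $\Omega$ in some neighbourhood $U_e$ of $e$ are positive multiples of vectors $e-ta$ with $t\ge0$. Next,

$$\varphi_j(e-ta)\ge h(e)-tp_j(a)\quad\forall t\ge0. \tag{9}$$

Indeed, at the values $t_\nu\to0^+$ corresponding to $g_\nu$, the left side equals $p_j(e-t_\nu a)$, and (9) follows from the subadditivity of $p_j$. There is equality at $t=0$, so the convexity of $\varphi_j$ extends (9) to all $t\ge0$.

For small $\varepsilon$ we have $\omega_j(-a)\le-p_j(a)$ by (7). Then (8) and (9) give

$$\omega_j(e-ta)\le h(e)+t\omega_j(-a)\le\varphi_j(e-ta)\quad\forall t\ge0 .$$

Hence $\tilde f_{j(e)}$ touches on $\Omega\cap U_e$, and $U_e$ does not depend on $\varepsilon$.

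We now choose a set $J$ of at most three indices that contains every $j(e)$, $e\in W$, and is such that the $y_j$, $j\in J$, affinely span all of $y_1,\dots,y_m$. There are three cases.

* If the $y_j$ are not collinear, then $W=\emptyset$. Take three noncollinear ones.
* If they span a line, then $W$ consists of unit normals to it, so $|W|\le2$. Complete the indices $j(e)$ to a set that includes two distinct $y_j$.
* If they all equal $y$, then $W$ lies in the closed convex cone $\{\varphi_1=(y,\cdot)\}$. By (7) and (9), $\varphi_1(g_\nu)=h(g_\nu)>(y,g_\nu)$ for large $\nu$. So $W$ lies on the boundary of this cone, and again $|W|\le2$. Take the indices $j(e)$ and $1$.

On $\operatorname{cl}\Omega$ all the functions $h-(y_j,\cdot)$ are nonnegative. By the choice of $J$, those with $j\in J$ vanish together at a unit vector of $\operatorname{cl}\Omega$ only if it belongs to $W$. By compactness, their maximum is bounded away from zero on the unit vectors of $\Omega$ outside $\bigcup_{e\in W}U_e$. By (8), for small $\varepsilon$ some $\tilde f_j$, $j\in J$, touches at each of these vectors. Therefore

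$$\tilde E=\{\tilde f_j\mid j\in J\}\cup\{f_2,\dots,f_k\}$$

is an exhauster.

*Step 3: the old majorants remain necessary.* Fix $i\ge2$ and put

$$\Omega_i=\{g\mid f_l(g)>h(g)\ \ \forall l\ne1,i\}\supset\Omega .$$

No majorant touches on all of $\Omega_i$, since there is no exhauster with $k-1$ members. By Lemma 4.4 there are $r,w\in\Omega_i$ and $\theta\in(0,1)$ with

$$h(\theta r+(1-\theta)w)>\theta h(r)+(1-\theta)h(w). \tag{10}$$

The majorant $f_i$ cannot touch at both points. Say it does not touch at $r$, so that $r\in\Omega$. By (7) and (8), $\tilde f_j(r)\to h(r)$ as $\varepsilon\to0$. By (10) and convexity, $\tilde f_j(w)>h(w)$ for small $\varepsilon$. So $f_i$ is the only member of $\tilde E$ touching at $w$.

Thus a minimal exhauster contained in $\tilde E$ consists of $f_2,\dots,f_k$ and two or three of the $\tilde f_j$. □

Any nonempty finite set of integers satisfies the hypothesis of Theorem 3.4 after a large enough translation. This gives the following contrast between dimensions two and three.

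**Corollary 4.6.** *Every nonempty finite set of integers has a translate which is the spectrum of a piecewise linear p.h. function on $\mathbb R^3$. No translate of $\{0,3\}$ is the spectrum of a p.h. function on $\mathbb R^2$.*

The alternative $k+2$ cannot be removed from Theorem 4.5.

**Example 4.7.** Let $k\ge3$. Take a triangle $\Delta$ with barycentric coordinates $x_1,x_2,x_3$ and with its barycentre at the origin. Let $P$ be the union of $\Delta$ and $k-1$ closed strips of different directions, each a neighbourhood of the origin and none containing a vertex. Let two of the strips be $\{|x_i-\frac13|\le\frac16\}$, $i=1,2$.

As in Example 3.3, every finite cover of $P$ by components includes all the strips, and $\Delta$ is the only component containing two vertices. So an irredundant finite cover has $k$ members if it includes $\Delta$, and at least $k+2$ otherwise.

The side $x_v=0$ has a relative interior point that is interior to a strip. For $p_v\notin\Delta$ close to that point, the convex hull of $p_v$ and $\{x\in\Delta\mid x_v\ge\frac13\}$ lies in $P$. Components containing these three hulls, together with the strips, cover $P$. Hence the two smallest elements of $\operatorname{Sp}(h_P)$ are $k$ and $k+2$. □

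## 5. Summary

A nonempty finite set of positive integers is the spectrum of a p.h. function if and only if it equals $\{1\}$ or does not contain $1$. No fixed dimension accommodates all such sets. Up to translation, dimension three accommodates all of them and dimension two does not.

Several questions remain open. We do not know which infinite sets are spectra. In the plane we have bounded only the first gap of the spectrum, and it is unclear whether later gaps can be large. Finally, let $k<k'$ be the two smallest finite cardinalities. Theorem 3.4 shows that $k'-k$ is unbounded in $\mathbb R^3$, but for $n,k\ge3$ we do not know whether $k'$ is bounded in terms of $k$ and $n$.
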